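# On Contraction of Distribution-Dependent Sequential Rademacher Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Between independent and worst-case data lie adversaries that choose the distribution of each covariate adaptively, subject to a restriction, and choose labels freely. The minimax regret of classification against them is a distribution-dependent sequential Rademacher complexity. We determine how much this complexity can grow under a Lipschitz map. Suppose that the $n$ rounds form blocks of length $H$ and that a random draw affects the restriction only within its own block. Then contraction holds with the factor $O(\sqrt H\log(en/H))$ for every countable class of bounded functions, with no assumption of dimension, symmetry or convexity. Over such restrictions the factor is optimal for every $H$ dividing $n$. The case $H=1$ includes smoothed adversaries and every fixed family of distributions. The proof rests on a Sudakov minoration for restricted adversaries, which shows that an entropy integral determines the complexity up to the same factor. Consequently, for fixed $H$, Boolean operations preserve online learnability. Without a bound on $H$, this fails for the exclusive or of two threshold classes. For $H=1$ and $[-1,1]$-valued classes, we also prove contraction up to a logarithm for the predictably centered sequential offset complexity with offset at most $1/4$.

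## 1. Introduction

The Ledoux–Talagrand inequality says that a 1-Lipschitz map $\ell$ cannot increase the Rademacher complexity of a class $\mathcal F$ (Ledoux & Talagrand, 1991). It is the reason that statistical guarantees for simple classes pass to the classes built from them. In worst-case online learning, the same conclusion holds up to logarithms (Rakhlin et al., 2015; Block et al., 2021). Worst-case complexity, however, ignores all structure in the data, and it is linear in $n$ even for thresholds.

Block, Rakhlin and Sellke (2026) therefore sought a sequential contraction inequality that retains this structure. On a fixed tree of covariates they obtained one for symmetric classes, and showed that it must pay for the Littlestone dimension. This excludes the classes that need structure most, namely those that are not learnable in the worst case. They left open the other standard way of modeling structure, which is the distribution-dependent framework of Rakhlin et al. (2011). There the adversary draws each covariate from a distribution of its choice, subject to a restriction.

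> *What does contraction cost against a restricted adversary, and which feature of the restriction determines the cost?*

The feature is the length $H$ of time for which the restriction remembers a random draw. For the complexity $\mathcal R_n^{\mathcal P}$ defined below, we prove
$$\mathcal R_n^{\mathcal P}(\ell\circ\mathcal F)\le C\sqrt H\,\log(en/H)\;\mathcal R_n^{\mathcal P}(\mathcal F),\tag{1}$$
and we give examples attaining this factor up to a constant. The same restriction appears on both sides, and no dimension of $\mathcal F$ enters.

The worst-case proofs pass from Rademacher complexity to a shattering dimension and then to covering numbers. A restricted adversary may be unable to play a shattered tree, so that route is closed. We instead prove a Sudakov minoration directly. We run an adversary, choose a function in hindsight, and reveal noisy information about its values. The resulting predictions form a cover, and their errors measure the correlation between the function and the revealed signs. These signs also leak information about future covariates, which violates the restriction. The main step shows that the violation can be repaired by discarding $O(H)$ rounds for each unit of leaked information.

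Section 1.1 gives definitions and Section 1.2 discusses earlier work. The results are stated in Section 2. Section 3 proves those on sequential complexity, and Section 4 treats the offset case.

### 1.1. Preliminaries on Restricted Adversaries

Throughout, $\mathcal X$ is a standard Borel space, and a *class* is a nonempty countable set of bounded Borel functions on $\mathcal X$. No common bound is assumed unless stated. Complexities are not divided by $n$, and $C,c>0$ denote universal constants.

A **restriction** $\mathcal P$ assigns to every history $(\mu_1,x_1,\dots,\mu_{t-1},x_{t-1})$ a nonempty set $\mathcal P_t$ of distributions on $\mathcal X$. We assume that these assignments have Borel graphs, which justifies dynamic programming with universally measurable strategies (Bertsekas & Shreve, 1978). Nothing essential is lost by taking all sets to be finite.

An **adversary** $\mathsf A$ is a random sequence $\mu_1,X_1,\epsilon_1,\dots,\mu_n,X_n,\epsilon_n$ with $\mu_t\in\mathcal P_t$ in which, conditionally on all earlier terms, $X_t$ has law $\mu_t$ and $\epsilon_t$ is a uniform sign. The **distribution-dependent sequential Rademacher complexity** is
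$$\mathcal R_n^{\mathcal P}(\mathcal F)=\sup_{\mathsf A}\ \mathbb E\sup_{f\in\mathcal F}\sum_{t=1}^n\epsilon_tf(X_t).\tag{2}$$
Deterministic strategies suffice, since we may generate the adversary's random choices from independent seeds and then fix the seeds. The adversary may react to the signs, but the restriction does not involve them. This distinguishes (2) from the complexity on a fixed tree. Corollary 2.5 compares (2) with the symmetrized quantity of Rakhlin et al. (2011).

For $[-1,1]$-valued $\mathcal F$, (2) is exactly the minimax regret under absolute loss when the labels $y_t\in\{\pm1\}$ are arbitrary and the learner sees the history on which $\mathcal P$ depends. This is the argument of Cover (1965). The regret is $\sup_f\sum_t y_tf(X_t)-\sum_t y_t\hat y_t$, so random labels give the lower bound. For the upper bound, let $V^\pm$ be the values of optimally continuing (2) after $y_t=\pm1$. The prediction $\hat y_t=(V^+-V^-)/2$ lies in $[-1,1]$ and makes $V^{y_t}-y_t\hat y_t=(V^++V^-)/2$ for both labels.

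**Definition 1.1.** Let $n=NH$, and divide the rounds into $N$ consecutive blocks of length $H$. The *opening* of a block is the distribution chosen in its first round. A restriction has **memory $H$** if each $\mathcal P_t$ depends on the earlier blocks only through their openings. It may depend arbitrarily on the current block.

Memory one means that $\mathcal P_t$ depends on past choices but not on past draws. This includes $\mathcal P_t=\mathcal U$ for any family $\mathcal U$, and hence the i.i.d., smoothed and worst-case settings. It also includes arbitrary deterministic constraints on the sequence of covariates, with or without added independent noise. The states of an episodic Markov decision process with horizon $H$ give memory $H$. Every restriction has memory $n$.

We measure size by a soft fractional covering number. Put $\rho(u)=\min(u^2,1)$. An *expert family* is a probability measure $\Pi$ on a standard Borel space of indices $\omega$, together with real predictions $v_t(\omega)$ that are measurable functions of $(\omega,\mu_{\le t},X_{\le t})$. Let
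$$d_\alpha(f,\omega)=\sum_{t=1}^n\rho\Big(\frac{f(X_t)-v_t(\omega)}\alpha\Big),\qquad \Lambda_\alpha(f)=-\log\int e^{-d_\alpha(f,\omega)}\,\Pi(d\omega).$$

**Definition 1.2.** The **entropy** of a finite class at scale $\alpha>0$ is
$$\mathcal E_{\mathsf A}(\mathcal F,\alpha)=\inf_{(\Pi,v)}\ \mathbb E\max_{f\in\mathcal F}\Lambda_\alpha(f).$$
For a countable class, take the supremum over finite subclasses.

The entropy lies in $[0,n]$ and is nonincreasing in $\alpha$. With $M$ equally weighted experts, $\Lambda_\alpha(f)\le\log M+\min_\omega d_\alpha(f,\omega)$. We will repeatedly use the Gibbs formula: for bounded $g$,
$$-\log\int e^{-g}\,d\Pi=\min_q\Big\{\mathrm{KL}(q\|\Pi)+\int g\,dq\Big\}.\tag{3}$$

### 1.2. Related Work

**Contraction.** For the unrestricted adversary, Rakhlin et al. (2015) prove contraction with the factor $\log^{3/2}n$. Block et al. (2021) obtain a constant under a growth condition on the shattering dimension. A bound with one logarithm can also be read off from their entropy estimates, so we do not claim that special case as new. Rakhlin et al. (2011) give a Dudley bound for restricted adversaries and treat Lipschitz losses when the covariates are i.i.d. Block et al. (2026) study fixed trees and the nonsequential offset complexity, and pose the distribution-dependent and sequential offset questions. Worst-case online learnability is known to be closed under Boolean operations; see Ghazi et al. (2021).

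**Restricted Adversaries.** Smoothed adversaries are analyzed by coupling them with independent samples (Haghtalab et al., 2024; Block et al., 2022). For binary classes and a fixed family $\mathcal U$, Blanchard & Kpotufe (2025) characterize learnability and ask whether another characterization gives tighter rates. Blanchard et al. (2026) study the families against which all VC classes are learnable. Wu et al. (2022) bound regret from above by stochastic sequential covers, and Wu & Szpankowski (2026) give tight covers for VC classes with i.i.d. covariates. For countable classes and every $\mathcal U$, Theorem 2.3 gives an entropy bound and its converse, matching within one logarithm.

**Techniques.** Fractional sequential covers are due to Alon et al. (2021) and Block et al. (2021). Building experts by guessing a learner's feedback goes back to Ben-David et al. (2009). Haussler & Opper (1997) relate entropy to the information in noisy observations. Our chaining lemma combines truncated distances, as in Talagrand (2021), with the PAC-Bayesian chaining of Audibert & Bousquet (2007). The lower bound uses random linear codes and the argument behind the Johnson bound in coding theory.

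## 2. Main Results

### 2.1. Sequential Rademacher Complexity

We state (1) for maps of several variables. Write $\ell(\mathcal F_1,\dots,\mathcal F_k)$ for the class of functions $x\mapsto\ell(f_1(x),\dots,f_k(x))$ with $f_i\in\mathcal F_i$.

**Theorem 2.1.** *Let $\mathcal P$ have memory $H$, and let $\ell:\mathbb R^k\to\mathbb R$ be 1-Lipschitz for the supremum norm. For all classes $\mathcal F_1,\dots,\mathcal F_k$,*
$$\mathcal R_n^{\mathcal P}\big(\ell(\mathcal F_1,\dots,\mathcal F_k)\big)\le C\sqrt H\,\log(en/H)\sum_{i=1}^k\mathcal R_n^{\mathcal P}(\mathcal F_i).$$

Both losses are necessary, and they can occur together.

**Theorem 2.2.** *For all $H,N\ge1$ and $n=NH$, there are a finite domain, a restriction $\mathcal P$ of memory $H$, and a finite symmetric class $\mathcal F$ such that, with $\ell(u)=|u|$,*
$$\mathcal R_n^{\mathcal P}(\ell\circ\mathcal F)\ge c\sqrt H\,\log(en/H)\;\mathcal R_n^{\mathcal P}(\mathcal F)>0.$$

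The restriction is an episodic Markov decision process that varies from block to block. Convexity does not help, since taking the convex hull leaves the right side unchanged and can only increase the left. The ReLU also works, because $|u|=u_++(-u)_+$ and $\mathcal F$ is symmetric.

Theorem 2.1 follows from a two-sided entropy estimate.

**Theorem 2.3.** *Let $\mathcal P$ have memory $H$. For every class $\mathcal F$ and every adversary $\mathsf A$,*
$$\mathbb E\sup_{f\in\mathcal F}\sum_{t=1}^n\epsilon_tf(X_t)\le30\int_0^\infty\mathcal E_{\mathsf A}(\mathcal F,\alpha)\,d\alpha,\tag{4}$$
$$\sup_{\alpha>0}\ \alpha\,\mathcal E_{\mathsf A}(\mathcal F,\alpha)\le14\sqrt H\;\mathcal R_n^{\mathcal P}(\mathcal F),\tag{5}$$
$$\int_0^\infty\mathcal E_{\mathsf A}(\mathcal F,\alpha)\,d\alpha\le C\sqrt H\,\log(en/H)\;\mathcal R_n^{\mathcal P}(\mathcal F).\tag{6}$$

Inequality (5) is the Sudakov minoration. By (4) and (6), the largest entropy integral determines the complexity within the factor in (1). By Theorem 2.2, no quantity that is nonincreasing under 1-Lipschitz maps can approximate it within a smaller order for all restrictions of memory $H$.

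Memory also has a qualitative effect on learnability.

**Corollary 2.4.** *(a) Fix $H$ and a restriction of memory $H$ defined for all rounds. If the $[-1,1]$-valued classes $\mathcal F_1,\dots,\mathcal F_k$ have complexity $o(n)$, then so does $\ell(\mathcal F_1,\dots,\mathcal F_k)$ for every Lipschitz $\ell$. In particular, Boolean combinations of online learnable binary classes are online learnable.*

*(b) There are a restriction given by a two-action Markov decision process and two $\{0,1\}$-valued threshold classes such that, for every $n$, each class has complexity at most $2\sqrt n$ while their exclusive or has complexity at least $n/2$.*

Rakhlin et al. (2011) use the following symmetrized quantity. Given admissible conditional laws $p_t$, draw $x_t,x_t'$ independently from $p_t(\cdot\mid\chi_{<t})$ and then draw a sign $\epsilon_t$. Set $\chi_t=x_t'$ if $\epsilon_t=1$ and $\chi_t=x_t$ otherwise. Let $\mathcal R_n^{\rm sym}(\mathcal F)$ be the supremum over $(p_t)$ of $\mathbb E\sup_f\sum_t\epsilon_tf(x_t)$.

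**Corollary 2.5.** *Suppose that each $\mathcal P_t$ is a convex set not depending on the history, and that $\mathcal F$ is symmetric. Then $\mathcal R_n^{\rm sym}(\mathcal F)\le\mathcal R_n^{\mathcal P}(\mathcal F)\le5\mathcal R_n^{\rm sym}(\mathcal F)$, and every 1-Lipschitz $\ell$ satisfies*
$$\mathcal R_n^{\rm sym}(\ell\circ\mathcal F)\le C\log(en)\,\mathcal R_n^{\rm sym}(\mathcal F).$$

### 2.2. Sequential Offset Rademacher Complexity

Now let the adversary also announce a center $c_t\in[-1,1]$ after $X_t$ and before $\epsilon_t$, and define
$$\mathcal R_n^{\mathcal P,\eta}(\mathcal F)=\sup_{\mathsf A,c}\ \mathbb E\sup_{f\in\mathcal F}\sum_{t=1}^n\Big[\epsilon_t\big(f(X_t)-c_t\big)-\eta\big(f(X_t)-c_t\big)^2\Big].$$
Without a restriction, this is, up to scaling, the centered complexity that Rakhlin & Sridharan (2014) use for online regression.

**Theorem 2.6.** *Let $\mathcal P$ have memory one, let $\mathcal F$ be $[-1,1]$-valued, and let $0<\eta\le1/4$. Put $R=\mathcal R_n^{\mathcal P,\eta}(\mathcal F)\in[0,n]$. For every 1-Lipschitz $\ell:[-1,1]\to[-1,1]$,*
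$$\mathcal R_n^{\mathcal P,\eta}(\ell\circ\mathcal F)\le CR\log(en/R),$$
*where the right side is zero if $R=0$.*

The offset is the same on both sides, and no symmetry, convexity or Donsker condition is needed. The center matters: without it, Block et al. (2026, Theorem 2.5) show that no inequality of this generality is possible.

## 3. Proofs for Sequential Rademacher Complexity

By monotone convergence, it suffices to prove the upper bounds for finite classes. Write $R=\mathcal R_n^{\mathcal P}(\mathcal F)$, $\mathcal E(\alpha)=\mathcal E_{\mathsf A}(\mathcal F,\alpha)$, and $\mathbf F(x)=(f(x))_{f\in\mathcal F}$. Corollary 2.5 is proved in Appendix B.

### 3.1. Proof of Theorem 2.3

Inequality (4) follows from the next lemma by taking $c_t=0$ and $a\to\infty$. The lemma is proved in Appendix A.

**Lemma 3.1.** *Let $c_t$ be a function of the terms preceding $\epsilon_t$, and suppose that $|f(X_t)-c_t|<a$ for all $f$ and $t$. Then*
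$$\mathbb E\max_{f}\sum_t\Big[\epsilon_t(f(X_t)-c_t)-\frac3a(f(X_t)-c_t)^2\Big]\le30\int_0^{a/2}\mathcal E(\alpha)\,d\alpha.$$

For the converse, we first show how to repair a process whose draws have the wrong conditional laws.

**Lemma 3.2.** *Let $\mathcal P$ have memory $H$. Let $\mu_1,X_1,\xi_1,\dots,\mu_n,X_n,\xi_n$ be a random sequence with $\mu_t\in\mathcal P_t$ in which, given all earlier terms, $\xi_t$ is a uniform sign and $X_t$ has some law $\nu_t$. Suppose that $\Gamma=\sum_t\mathbb E\,\mathrm{KL}(\nu_t\|\mu_t)$ is finite. Then there are $\kappa_t\in\{0,1\}$, each a function of the terms preceding $\xi_t$, such that*
$$\mathbb E\sum_t(1-\kappa_t)\le6H\Gamma,\qquad\mathbb E\max_f\sum_t\kappa_t\xi_tf(X_t)\le2R.$$

*Proof.* Fix a block, condition on the earlier blocks and on its opening, and number its rounds $h=1,\dots,H$. Let $Q$ be the conditional law of the block. Define a second law $P$ by keeping the conditional kernels of the $\mu_h$ and of the signs, but drawing $X_h$ from $\mu_h$. On histories that are null for $Q$, use any admissible choice. Thus $P$ is a legitimate way for an adversary to play the block.

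The likelihood ratio of $Q$ to $P$ up to and including $X_h$ is $L_h=\prod_{i\le h}\frac{d\nu_i}{d\mu_i}(X_i)$. Set
$$\kappa_h=\mathbf 1\{L_i\le2\text{ for all }i\le h\}.$$
Let $q=Q(\kappa_H=0)$ and $p=P(\kappa_H=0)$. Stopping when $L_h$ first exceeds 2 gives $p\le q/2$. By data processing,
$$\mathrm{KL}(Q\|P)\ge q\log(q/p)-q+p\ge q\big(\log2-\tfrac12\big)\ge q/6.\tag{7}$$
The left side is $\sum_h\mathbb E_Q\mathrm{KL}(\nu_h\|\mu_h)$. A block loses at most $H$ rounds, so summing over blocks proves the first claim.

Next put $S_h=\sum_{i\le h}\xi_i\mathbf F(X_i)$ and $S^*=\sum_h\kappa_h\xi_h\mathbf F(X_h)$. For convex $\Phi:\mathbb R^{\mathcal F}\to\mathbb R$, let
$$\Delta_h=\tfrac12\Phi\big(S_{h-1}+\mathbf F(X_h)\big)+\tfrac12\Phi\big(S_{h-1}-\mathbf F(X_h)\big)-\Phi(S_{h-1})\ge0.$$
The signs are uniform under both laws and $\kappa_h$ is nonincreasing. Therefore
$$\mathbb E_Q\Phi(S^*)-\Phi(0)=\sum_h\mathbb E_Q[\kappa_h\Delta_h]=\sum_h\mathbb E_P[L_h\kappa_h\Delta_h]\le2\big(\mathbb E_P\Phi(S_H)-\Phi(0)\big).$$
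Using convexity once more,
$$\mathbb E_Q\Phi(S^*/2)\le\mathbb E_P\Phi(S_H).\tag{8}$$

To combine the blocks, let $b_j$ be the opening of block $j$. Let $V_j(b_{\le j},s)$ be the supremum, over admissible play in the later blocks, of
$$\mathbb E\max_f\Big(s_f+\sum_{t>jH}\epsilon_tf(X_t)\Big).$$
Because the memory is $H$, this value depends on the first $j$ blocks only through $b_{\le j}$ and $s$. It is convex in $s$. Put $U_j=\frac12\sum_{t\le jH}\kappa_t\xi_t\mathbf F(X_t)$, and apply (8) in block $j$ to $\Phi=V_j(b_{\le j},U_{j-1}+\cdot)$. Since $P$ is admissible,
$$\mathbb E_QV_j(b_{\le j},U_j)\le\mathbb E_PV_j(b_{\le j},U_{j-1}+S_H)\le V_{j-1}(b_{<j},U_{j-1}).$$
Taking expectations and iterating gives $\mathbb E\max_f(U_N)_f\le V_0(0)=R$. $\square$

*Proof of (5).* Fix $\alpha$ and put $W=(\mu_t,X_t)_{t\le n}$. A *selector* is an $\mathcal F$-valued random variable $\hat f$ jointly distributed with $W$. We have
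$$\mathcal E(\alpha)=\sup_{\hat f}\ \inf_{(\Pi,v)}\mathbb E\Lambda_\alpha(\hat f).\tag{9}$$
Indeed, the conditional laws of $\hat f$ given $W$ form a convex, weak-$*$ compact subset of $(L^\infty)^{\mathcal F}$, on which the payoff is affine and continuous. A mixture of two expert families has payoff at most the corresponding mixture of payoffs, by convexity of $-\log$. Under these conditions, the minimax theorem of Fan (1953) permits the exchange of infimum and supremum.

Fix a selector, and let $\psi(u)=\max(-1,\min(1,u))$, so that $\psi^2=\rho$. We construct new signs $\xi_t$ recursively. Let $\mathcal G_t=\sigma(\mu_{\le t},X_{\le t},\xi_{<t})$, and let $m_t$ be the smallest root of
$$m\mapsto\mathbb E\big[\psi\big((\hat f(X_t)-m)/\alpha\big)\,\big|\,\mathcal G_t\big].$$
This function is continuous and decreases from $1$ to $-1$, so the root exists. It lies between the smallest and largest values of $f(X_t)$. Put
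$$\psi_t=\psi\big((\hat f(X_t)-m_t)/\alpha\big),\qquad\beta=\frac1{4\sqrt H},\qquad D=\mathbb E\sum_t\psi_t^2.$$
Given $(W,\hat f,\xi_{<t})$, draw $\xi_t$ with mean $\beta\psi_t$. By the choice of $m_t$, it is uniform given $\mathcal G_t$.

*The predictions form a cover.* Let $\Pi$ be uniform on $\{\pm1\}^n$, and obtain $v_t(\omega)$ from $m_t$ by substituting $\omega_{<t}$ for $\xi_{<t}$. Let $q$ be the law of $\xi$ given $(W,\hat f)$. A sign of mean $u$ has divergence at most $u^2$ from a uniform sign. The chain rule and (3) therefore give
$$\mathbb E\,\mathrm{KL}(q\|\Pi)\le\beta^2D,\qquad\mathbb E\Lambda_\alpha(\hat f)\le(1+\beta^2)D.\tag{10}$$

*The signs leak little information.* Let $\nu_t$ be the law of $X_t$ given $(\mu_{\le t},X_{<t},\xi_{<t})$. Without conditioning on $\xi_{<t}$, this law is $\mu_t$. By the chain rule for mutual information,
$$\Gamma=\sum_tI(X_t;\xi_{<t}\mid\mu_{\le t},X_{<t})\le I(W;\xi)\le\mathbb E\,\mathrm{KL}(q\|\Pi)\le\beta^2D.\tag{11}$$

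*The errors produce correlation.* Take $\kappa_t$ from Lemma 3.2. Both $\kappa_t$ and $m_t$ are $\mathcal G_t$-measurable, and $u\psi(u)\ge\psi(u)^2$. Hence
$$\mathbb E\big[\kappa_t\xi_t\hat f(X_t)\big]=\beta\,\mathbb E\big[\kappa_t\psi_t\,(\hat f(X_t)-m_t)\big]\ge\alpha\beta\,\mathbb E[\kappa_t\psi_t^2].$$
Summing, and using $\psi_t^2\le1$ on the discarded rounds, we obtain
$$2R\ge\alpha\beta\,(D-6H\beta^2D)=\tfrac58\,\alpha\beta D.$$
Thus $\alpha\,\mathbb E\Lambda_\alpha(\hat f)\le\frac{17}{16}\cdot\frac{64}5\sqrt H\,R\le14\sqrt H\,R$, and (9) concludes the proof. $\square$

*Proof of (6).* If $R=0$, use (5). Otherwise, we show that only $O(\log(eN))$ dyadic scales matter. Fix $f_0\in\mathcal F$ and let
$$Z_j=\max_f\Big(\sum_{t\text{ in block }j}(f-f_0)^2(X_t)\Big)^{1/2}.$$
Replacing the signs of an adversary by fresh independent signs gives another adversary. Conditionally on the covariates, apply Khintchine's inequality to each pair $\{f,f_0\}$. This shows that every adversary satisfies
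$$\mathbb E\max_jZ_j\le2\sqrt2\,R\le3R.\tag{12}$$

Let $\lambda_j$ be the conditional law of block $j$ given the earlier blocks and its own opening. For almost every trajectory, $\lambda_1\otimes\dots\otimes\lambda_N$ is an adversary, because it has the same openings as that trajectory. Under this product law the $Z_j$ are independent. By (12), each exceeds $u=6NR$ with probability at most $1/(2N)$. Considering the events on which exactly one exceeds $u$ gives
$$3R\ge\tfrac12\sum_j\mathbb E_{\lambda_j}[Z_j;\,Z_j>u].$$
Averaging over trajectories, we find that $\sum_j\mathbb E[Z_j;Z_j>u]\le6R$ under $\mathsf A$.

The single expert $f_0$ gives $\mathcal E(\alpha)\le\sum_j\mathbb E\min(H,Z_j^2/\alpha^2)$. Also,
$$\int_a^\infty\min(H,z^2/\alpha^2)\,d\alpha\le\min\big(2\sqrt H\,z,\ z^2/a\big).$$
With $a=36N^3R/\sqrt H$, it follows that
$$\int_a^\infty\mathcal E\le12\sqrt H\,R+Nu^2/a=13\sqrt H\,R.$$
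Below $a_0=\sqrt H\,R/n$, the bound $\mathcal E\le n$ contributes at most $\sqrt H\,R$. Between $a_0$ and $a=36N^4a_0$, inequality (5) contributes at most $14\sqrt H\,R\log(36N^4)$. $\square$

### 3.2. Proof of Theorem 2.1

Given expert families $(\Pi_i,v^i)$ for the classes $\mathcal F_i$, use the product measure and the predictions $\ell(v_t^1,\dots,v_t^k)$. Since
$$\rho\big((\ell(u)-\ell(v))/\alpha\big)\le\sum_i\rho\big((u_i-v_i)/\alpha\big),$$
we have
$$\mathcal E_{\mathsf A}\big(\ell(\mathcal F_1,\dots,\mathcal F_k),\alpha\big)\le\sum_i\mathcal E_{\mathsf A}(\mathcal F_i,\alpha).\tag{13}$$
Apply (4) on the left and (6) on the right, and take the supremum over $\mathsf A$. $\square$

*Proof of Corollary 2.4(a).* For a $[-1,1]$-valued class, the zero expert gives $\mathcal E(\alpha)\le n/\alpha^2$. For $0<r\le n$,
$$\int_0^\infty\min\big(n,\ r/\alpha,\ n/\alpha^2\big)\,d\alpha=2r\log(en/r).\tag{14}$$
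Rescale $\ell$ to be 1-Lipschitz and put $R_i=\mathcal R_n^{\mathcal P}(\mathcal F_i)$. By (4), (5), (13) and (14), the composed class has complexity at most $C\sqrt H\sum_iR_i\log(en/R_i)=o(n)$. Rounding $n$ to a multiple of $H$ changes the complexities by bounded amounts. Finally, every Boolean operation has a Lipschitz extension. $\square$

### 3.3. Proof of Theorem 2.2

We first obtain the factor $\sqrt H$ in one block. We then arrange the blocks in levels so that $|f|$ can profit from every level, while $f$ can profit from only a bounded number.

**One block.** Consider the following *paired search*. Its state in round $h$ is a pair $(\sigma_{<h},\sigma'_{<h})$ of binary strings of length $h-1$. After seeing $\epsilon_h$, the adversary chooses a bit $a_h$. The next state is formed by appending a uniform bit $\sigma_h$ to the first string and $\sigma_h'=\sigma_h\oplus a_h$ to the second.

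For a dyadic rational $w\in[0,1)$, define the threshold $\tau_w(\sigma)=\mathbf 1\{0.\sigma1\le w\}$, where $0.\sigma1$ is read in binary. If the terminating expansion of $w$ begins with $\sigma$, then $\tau_w(\sigma)$ is its next digit. Let $\mathcal T$ consist of the functions $g(\sigma,\sigma')=\tau_w(\sigma)-\tau_{w'}(\sigma')$, where $w,w'$ have $H$ digits.

**Lemma 3.3.** *Under every strategy for $H$ rounds of paired search, $Y=\max_{g\in\mathcal T}|\sum_h\epsilon_hg(X_h)|$ satisfies $\|Y\|_4\le4\sqrt H$. Under some strategy, $\mathbb E\max_{g\in\mathcal T}\sum_h\epsilon_h|g(X_h)|\ge H/2$.*

*Proof.* Whatever the strategy, all coordinates of $(\sigma,\epsilon)$ are independent and uniform, and the same is true of $(\sigma',\epsilon)$. Given $\sigma$, the sums $\sum_h\epsilon_h\tau_w(\sigma_{<h})$ are partial sums of the signs in a fixed order. By Doob's inequality, their maximum modulus has $L^4$ norm at most $\frac43\,3^{1/4}\sqrt H\le2\sqrt H$. Adding the bound for $\sigma'$ proves the first claim.

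For the second, choose $a_h=\mathbf 1\{\epsilon_h=1\}$. Let $w,w'$ have the digits $\sigma,\sigma'$, with last digits chosen to differ exactly when $\epsilon_H=1$. Then $|g(X_h)|=\mathbf 1\{\epsilon_h=1\}$ for every $h$. $\square$

Running paired search indefinitely, with all dyadic thresholds on each of the two strings, the same argument proves Corollary 2.4(b).

**The restriction and the class.** Put $N_k=2^{10k}$, and let $K\ge0$ be maximal with $\sum_{k=0}^KN_k\le N$. Then $K+1\ge c\log(eN)$. Level $k$ consists of $N_k$ blocks, and the levels are played in the order $K,K-1,\dots,0$. In any remaining blocks, the covariate is a point at which all functions vanish.

A *parameter* $\theta$ assigns to every block $i$ a string $\zeta_i\in\{0,1\}^{3K}$ and a function $g_i\in\mathcal T$. Write $\theta^{>k}$ for its part on the levels above $k$. To open a block $i$ of level $k$, the adversary chooses a *key* $p_i$, which is any possible value of $\theta^{>k}$. The first draw contains a uniform *seed* $z_i\in\{0,1\}^{3K}$. The block then runs paired search, with covariates $(i,p_i,z_i,\sigma,\sigma')$. This restriction has memory $H$.

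Let $\pi_k(\theta)$ be the binary vector that lists, for every $j<k$ and every block $i$ of level $j$, the first $3(k-j)$ bits of $\zeta_i$. For a block $i$ of level $k$, define
$$f_\theta(i,p,z,\sigma,\sigma')=\frac{(-1)^{\langle r_i,\pi_k(\theta)\rangle}}{N_k}\ \mathbf 1\{p=\theta^{>k},\ z=\zeta_i\}\ g_i(\sigma,\sigma'),$$
and let $\mathcal F=\{\pm f_\theta\}$. We choose the binary vectors $r_i$ so that, for all $j<k$ and every nonzero binary vector $e$ supported on the coordinates of $\pi_k$ from levels at most $j$,
$$\Big|\sum_{i\text{ in level }k}(-1)^{\langle r_i,e\rangle}\Big|\le4^{-(k-j)}N_k.\tag{15}$$
Independent uniform vectors achieve this with positive probability. Indeed, put $d=k-j$. The number of coordinates in question is
$$\sum_{l\le j}3(k-l)N_l\le6d\,2^{-10d}N_k\le16^{-d}N_k/8.$$
By Hoeffding's inequality and a union bound, (15) fails for this pair with probability at most $2\exp(-\frac38\,16^{-d}N_k)\le2\exp(-\frac38\,64^d)$. The sum over $d\ge1$ is less than one, and different levels $k$ can be treated separately.

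**The composed class is large.** The absolute value removes the signs in $f_\theta$. In each block, the adversary plays the strategy of Lemma 3.3, sets $\zeta_i=z_i$, and takes the maximizing $g_i$. At the start of level $k$ it has determined $\theta^{>k}$, which it uses as the key. Each level contributes at least $H/2$ in expectation, so
$$\mathcal R_n^{\mathcal P}(\ell\circ\mathcal F)\ge(K+1)H/2.\tag{16}$$

**The original class is small.** Fix any adversary, and let $Y_i$ be the variable of Lemma 3.3 in block $i$. Its moment bound holds conditionally on the earlier blocks, the key and the seed. For $i$ in level $k$, put
$$y_i(\theta)=\mathbf 1\{p_i=\theta^{>k},\,z_i=\zeta_i\}\sum_{t\text{ in block }i}\epsilon_tg_i(X_t),$$
where $g_i$ acts on the last two coordinates. Then $|y_i(\theta)|\le Y_i$. With sums over level $k$, let
$$G_k(\theta)=\frac1{N_k}\Big|\sum_i(-1)^{\langle r_i,\pi_k(\theta)\rangle}y_i(\theta)\Big|,\qquad T^2=\max_k\frac1{N_k}\sum_iY_i^2.$$
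We have $|\sum_t\epsilon_tf_\theta(X_t)|\le\sum_kG_k(\theta)$ and $G_k(\theta)\le T$. Orthogonality of martingale differences and the fourth moment bound give
$$\mathbb ET^2\le16H+\sum_k16H/\sqrt{N_k}\le CH.$$

We claim that distant levels cannot both contribute much. Fix $j<k$, put $d=k-j$ and $\delta=4^{-d}$, and fix a value $p$ of $\theta^{>j}$. Together with the trajectory in level $k$, it determines the vector $y=(y_i(\theta))_{i\text{ in level }k}$. It also determines all coordinates of $\pi_k(\theta)$ from levels above $j$. For a value $\pi$ of $\pi_k$ compatible with $p$, write $s(\pi)=((-1)^{\langle r_i,\pi\rangle})_i$, and define the list
$$\mathcal L_{k,j}(p)=\big\{\pi:\ |\langle s(\pi),y\rangle|>\sqrt{2\delta N_k}\,\|y\|_2\big\}.$$
Suppose that it has $L\ge1$ members. Add their vectors $s(\pi)$, with signs chosen to make each inner product with $y$ positive. By Cauchy–Schwarz and (15), the squared norm of the sum is greater than $2\delta N_kL^2$ and at most $N_kL+\delta N_kL^2$. Hence $L\le4^d$.

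Call a block $i$ of level $j$ *predicted* if the first $3d$ bits of $z_i$ agree with the corresponding bits of some member of $\mathcal L_{k,j}(p_i)$. This list is known before $z_i$ is drawn, so the conditional probability of being predicted is at most $4^d8^{-d}=2^{-d}$. Put
$$M_{k,j}=\Big(\frac1{N_j}\sum_{i\text{ predicted}}Y_i-4\sqrt H\,2^{-d}\Big)_+.$$
The variables $Y_i\mathbf 1\{i\text{ predicted}\}$ have conditional means at most $4\sqrt H\,2^{-d}$ and conditional second moments at most $16H2^{-d}$. Thus $\mathbb EM_{k,j}\le4\sqrt{H2^{-d}/N_j}$, and $\sum_{j<k}\mathbb EM_{k,j}\le C\sqrt H$.

Now take any $\theta$. If $\pi_k(\theta)\notin\mathcal L_{k,j}(\theta^{>j})$, then $G_k(\theta)\le\sqrt2\,2^{-d}T$. Otherwise, every block $i$ of level $j$ with $y_i(\theta)\ne0$ is predicted, since it has $p_i=\theta^{>j}$ and $z_i=\zeta_i$. In either case,
$$\min\big(G_j(\theta),G_k(\theta)\big)\le2^{-d}\big(\sqrt2\,T+4\sqrt H\big)+M_{k,j}.$$
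Comparing each level with one at which $G_k(\theta)$ is largest, we obtain, simultaneously for all $\theta$,
$$\sum_kG_k(\theta)\le T+2\big(\sqrt2\,T+4\sqrt H\big)+\sum_{j<k}M_{k,j}.$$
Therefore $\mathcal R_n^{\mathcal P}(\mathcal F)\le C\sqrt H$. This complexity is positive by (16) and Theorem 2.1, and comparison with (16) finishes the proof. $\square$

## 4. Proofs for Sequential Offset Rademacher Complexity

Rounds can no longer be discarded for free, because each incurs a quadratic penalty. With memory one, we can instead replace a covariate and generate the sign at its replacement.

**Lemma 4.1.** *Under the assumptions of Theorem 2.6, every adversary satisfies $\alpha\,\mathcal E_{\mathsf A}(\mathcal F,\alpha)\le18\,\mathcal R_n^{\mathcal P,\eta}(\mathcal F)$ for $\alpha\le1/(2\eta)$.*

*Proof.* Take $\mathcal F$ finite and fix a selector $\hat f$ as in (9). We construct pairs $\omega_t=(u_t,\xi_t)$, where $u_t$ is a fresh uniform variable on $[0,1]$.

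Let $\nu_t$ be the law of $X_t$ given $(\mu_{\le t},X_{<t},\omega_{<t})$. The earlier pairs carry finite information about $W$, so $\nu_t\ll\mu_t$. Put $r_t=\frac{d\nu_t}{d\mu_t}(X_t)$. Using $u_t$, set $X_t'=X_t$ with probability $\min(1,1/r_t)$, and otherwise draw $X_t'$ from the normalization of $(\mu_t-\nu_t)_+$. Then $X_t'$ has law $\mu_t$ given $(\mu_{\le t},X_{<t},\omega_{<t})$.

For each $x$, let $m_t(x)\in[-1,1]$ be the smallest root of
$$m\mapsto\mathbb E\big[\psi\big((\hat f(x)-m)/\alpha\big)\,\big|\,\mu_{\le t},X_{\le t},\omega_{<t}\big].$$
Put $\psi_t(x)=\psi((\hat f(x)-m_t(x))/\alpha)$. Given $(W,\hat f,\omega_{<t},u_t)$, draw $\xi_t$ with mean $\psi_t(X_t')$. Let
$$D=\mathbb E\sum_t\psi_t(X_t)^2,\qquad D'=\mathbb E\sum_t\psi_t(X_t')^2.$$

Use the experts $v_t(\omega)=m_t(X_t)$, with $\Pi$ uniform on $([0,1]\times\{\pm1\})^n$. As in (10) and (11),
$$\mathbb E\Lambda_\alpha(\hat f)\le D+D',\qquad\sum_t\mathbb E\,\mathrm{KL}(\nu_t\|\mu_t)\le D'.$$
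By the one-round case of (7), $\sum_t\mathbb P(r_t>2)\le6D'$. When $r_t\le2$, we have $X_t'=X_t$ with probability at least $1/2$, even conditionally on $(W,\hat f,\omega_{<t})$. Hence $D\le2D'+6D'$ and $\mathbb E\Lambda_\alpha(\hat f)\le9D'$.

Since the memory is one, replacing the draws does not affect the admissibility of the $\mu_t$. By the choice of $m_t$, the sign $\xi_t$ is uniform given $(\mu_{\le t},X_{\le t},\omega_{<t},u_t)$. Thus $(\mu_t,X_t',\xi_t)$ is an adversary with centers $c_t=m_t(X_t')$. Put $e_t=\hat f(X_t')-c_t$, so that $|e_t|\le2\le1/(2\eta)$. The quantity
$$e_t\,\psi(e_t/\alpha)=e_t^2/\max(\alpha,|e_t|)$$
is at least $2\eta e_t^2$, and also at least $\alpha\psi(e_t/\alpha)^2$. Consequently
$$\mathcal R_n^{\mathcal P,\eta}(\mathcal F)\ge\mathbb E\sum_t\big[e_t\psi(e_t/\alpha)-\eta e_t^2\big]\ge\alpha D'/2,$$
and (9) proves the lemma. $\square$

*Proof of Theorem 2.6.* It suffices to consider deterministic strategies and centers. Apply Lemma 3.1 to $\ell\circ\mathcal F$ with $a=3/\eta$. By (13) and the monotonicity of entropy, the expected offset supremum is at most
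$$30\int_0^{3/(2\eta)}\mathcal E_{\mathsf A}(\mathcal F,\alpha)\,d\alpha\le90\int_0^{1/(2\eta)}\mathcal E_{\mathsf A}(\mathcal F,\alpha)\,d\alpha.$$
By Lemma 4.1, the last integrand is at most $18\min(n,R/\alpha,n/\alpha^2)$. Now apply (14). $\square$

## 5. Discussion

Structure in the covariates is compatible with dimension-free contraction, at a price set by how long random draws constrain the adversary. Paired search explains why memory matters. The adversary controls neither string, yet it controls their difference completely, and a nonlinear map exposes that control.

Theorem 2.2 is sharp over all restrictions of a given memory. It does not determine the best factor for a particular restriction, such as smoothness. Theorem 2.6 is limited to memory one, and we do not claim that its logarithm is optimal. Corollary 2.5 covers the symmetrized complexity only for history-independent restrictions. Finally, our experts use posterior distributions and need not be efficiently computable.

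## A. Proof of Lemma 3.1

Let $\hat f$ attain the maximum. Fix $m\ge1$ and put $\alpha_k=2^{-k}a$. For $1\le k\le m$, choose an expert family $(\Pi_k,v^k)$ for the scale $\alpha_k$, and set $v_t^0=c_t$. For fixed indices $\omega_1,\dots,\omega_m$, write
$$\rho_t^k=\rho\big((\hat f(X_t)-v_t^k)/\alpha_k\big),\qquad d_k=\sum_t\rho_t^k,$$
and stop each chain at its first large increment:
$$\delta_t^k=(v_t^k-v_t^{k-1})\,\mathbf 1\big\{|v_t^i-v_t^{i-1}|\le3\alpha_i\text{ for all }1\le i\le k\big\}.$$
We claim that
$$(\delta_t^k)^2\le9\alpha_k^2(\rho_t^k+\rho_t^{k-1}),\qquad\Big|\hat f(X_t)-c_t-\sum_{k=1}^m\delta_t^k\Big|\le\alpha_m+8\sum_{k=1}^m\alpha_k\rho_t^k.\tag{17}$$
The first bound is immediate if either value of $\rho$ equals one. Otherwise, $(\delta_t^k)^2\le2\alpha_k^2\rho_t^k+8\alpha_k^2\rho_t^{k-1}$.

For the second, let $i$ be maximal such that $\rho_t^0,\dots,\rho_t^i$ are all less than one. It exists because $|\hat f(X_t)-c_t|<a$. The chain reaches $v_t^i$ without stopping. If $i=m$, the remainder is at most $\alpha_m$. Otherwise, it is at most
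$$\alpha_i+3\sum_{k>i}\alpha_k\le4\alpha_i=8\alpha_{i+1}\rho_t^{i+1}.$$

Now put
$$M_k=\sum_t\Big(\frac{\epsilon_t\delta_t^k}{\alpha_k}-\frac{(\delta_t^k)^2}{2\alpha_k^2}\Big).$$
By (17),
$$\sum_t\epsilon_t(\hat f(X_t)-c_t)\le\sum_{k=1}^m\alpha_kM_k+15\sum_{k=1}^m\alpha_kd_k+\tfrac94\,a\,d_0+n\alpha_m.\tag{18}$$
The term $\frac94ad_0$ is at most the offset $\frac3a\sum_t(\hat f(X_t)-c_t)^2$.

For each trajectory, let $q_k$ attain the minimum in (3) for $\Lambda_{\alpha_k}(\hat f)$, and integrate (18) against $q=q_1\otimes\dots\otimes q_m$. For fixed indices, $\delta_t^k$ is known before $\epsilon_t$, so $\mathbb Ee^{M_k}\le1$. Moreover, $M_k$ depends only on the first $k$ indices. Formula (3) and Jensen's inequality give
$$\mathbb E\int M_k\,dq\le\sum_{i\le k}\mathbb E\,\mathrm{KL}(q_i\|\Pi_i).$$
Since $\sum_{k\ge i}\alpha_k\le2\alpha_i$, the expectation in the lemma is at most
$$15\sum_{k=1}^m\alpha_k\,\mathbb E\Big[\mathrm{KL}(q_k\|\Pi_k)+\int d_k\,dq_k\Big]+n\alpha_m=15\sum_{k=1}^m\alpha_k\,\mathbb E\Lambda_{\alpha_k}(\hat f)+n\alpha_m.$$
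Optimize the expert families and let $m\to\infty$. Monotonicity gives $\alpha_k\mathcal E(\alpha_k)\le2\int_{\alpha_k/2}^{\alpha_k}\mathcal E$, which completes the proof. $\square$

## B. Proof of Corollary 2.5

In the symmetrized process, $(p_t(\cdot\mid\chi_{<t}),x_t,\epsilon_t)$ is an adversary, because $\mathcal P_t$ does not depend on the history. Hence $\mathcal R_n^{\rm sym}\le\mathcal R_n^{\mathcal P}$ for every class.

For the converse, take $\mathcal F$ finite and symmetric. Write $pf=\int f\,dp$ and define
$$\mathsf D=\sup_{(p_t)}\ \mathbb E\max_f\sum_t\big(p_tf-f(\chi_t)\big),\qquad\chi_t\sim p_t(\cdot\mid\chi_{<t})\in\mathcal P_t.$$
As in Section 1.1, randomizing the choice of $p_t$ does not increase this supremum. The symmetrization theorem of Rakhlin et al. (2011, Theorem 3) gives $\mathsf D\le2\mathcal R_n^{\rm sym}(\mathcal F)$. Explicitly, Jensen's inequality replaces $p_tf$ by the value of $f$ at the unselected draw. The resulting sum is $\sum_t\epsilon_t(f(x_t)-f(x_t'))$, and its two parts have the same law.

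Now fix an adversary. Choose $\lambda_t\in\mathcal P_t$, and draw $U_t\sim\lambda_t$ independently of everything else. Let $(X_t^+,X_t^-)=(X_t,U_t)$ if $\epsilon_t=1$, and $(U_t,X_t)$ otherwise. Given the past and $\mu_t$, each of $X_t^\pm$ has law $p_t=(\mu_t+\lambda_t)/2$, which belongs to $\mathcal P_t$ by convexity. Moreover,
$$\epsilon_tf(X_t)=\big(f(X_t^+)-p_tf\big)+\big(p_tf-f(X_t^-)\big)+\epsilon_tf(U_t).$$
Sum over $t$ and take expected maxima. By symmetry of $\mathcal F$, each of the first two terms contributes at most $\mathsf D$. The last contributes the symmetrized complexity of the product law $\bigotimes_t\lambda_t$. Thus $\mathcal R_n^{\mathcal P}(\mathcal F)\le5\mathcal R_n^{\rm sym}(\mathcal F)$. The contraction inequality follows from Theorem 2.1 with $H=1$. $\square$
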